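# Unpaired Data Identify the Blur for Every Unpredictable Image Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Unpaired methods estimate a blur kernel by matching synthetically degraded clean images to real measurements in distribution. For general image distributions, a perfect match was known to determine the operator only up to an orthogonal transformation, which leaves the phase of the blur undetermined. We remove this ambiguity for all sufficiently large images whose pixels are bounded and have a fixed positive prediction error given the preceding pixels. Finitely many patch moments then determine the centered kernel and the noise level, with one Lipschitz constant for all such distributions. No independence, stationarity, mixing or genericity is assumed, and the blur need not be invertible. Consequently, the matching loss controls the excess restoration risk, and kernels can be learned at the parametric rate. For unbounded stationary signals, we show that Gaussianity is the only obstruction beyond the zero-entropy part of the signal.

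## 1 Introduction

Image deblurring seeks a clean image $x$ from a measurement $y=a*x+\varepsilon$. When the kernel $a$ is unknown and no pairs $(x,y)$ are available, it can be estimated from separate collections of clean and degraded images. Meanti et al. (2025) look for a kernel that turns the first distribution into the second, and Ryckeboer et al. (2026) add a comparison between restorations and clean images.

These methods presuppose that the two distributions determine the kernel. Second moments only give the modulus of its Fourier transform, and for stationary Gaussian images a kernel cannot be distinguished from its mirror image. Stability is a further concern. Ryckeboer et al. show that, for an isolated component with signal-to-noise ratio $\rho\ll1$, a relative operator error costs order $\rho^2$ in the matching loss but order $\rho$ after restoration. This raises two questions: which image distributions identify the blur, and when does a good match guarantee a good restoration?

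**Our approach.** If two kernels give the same measurements in law, the ratio of their transfer functions is an all-pass filter that preserves the law of the blurred image. Such a symmetry can be iterated. Unless it is a translation, its powers spread each pixel over larger and larger regions. We show that this spreading turns any positive prediction error into arbitrarily large pixel values, which is impossible for bounded images. A lower bound on the prediction error also survives weak limits, unlike mixing or non-Gaussianity. This lets us pass from stationary fields to arbitrary finite images.

**Contributions.**

- We prove identifiability and uniform Lipschitz stability for all bounded, unpredictable distributions of large images (Theorem 1). This yields guarantees for restoration, clean-side matching and space-varying blur.
- We treat arbitrary summable kernels, unknown correlated Gaussian noise, and super-resolution with band-limited optics (Theorem 2).
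- Without boundedness, we determine exactly which all-pass symmetries force a stationary field to be conditionally Gaussian (Theorem 3).

## 2 Related Work

**Guarantees for unpaired operator learning.** Meanti et al. (2025, Proposition 3.1) identify the operator up to an orthogonal matrix after whitening. Cao et al. (2026) obtain local identifiability and asymptotic rates by assuming that a moment Jacobian has full rank. Their convolutional example recovers the magnitude but not the phase. We prove both the rank condition and global injectivity for blur. Bao et al. (2026) bound the bias of a surrogate coupling between the two datasets.

**Blind deconvolution.** For independent non-Gaussian inputs, the output law determines the filter up to scale and delay (Benveniste et al., 1980; Donoho, 1981; Lii & Rosenblatt, 1982; Cheng, 1992). The principle that filtering brings a signal closer to a Gaussian comes from this literature. Arguments based on higher-order spectra extend to dependent inputs that have a nonzero summable cumulant sequence of order at least three. Dependent inputs with finitely many levels can also be handled, by seeking an inverse filter with discrete output (Li, 1995; Gamboa & Gassiat, 1996). We need none of these structures.

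**Gaussian rigidity.** Ergodic processes with continuous spectrum on a Kronecker set are Gaussian (Foiaş & Strătilă, 1968), and dispersive dynamics drive sufficiently mixing fields to Gaussian limits (Dudnikova et al., 2003). Theorem 3 assumes neither a thin spectrum nor mixing. As in Rudolph's (1990) theorem, the zero-entropy part is set aside.

## 3 Problem Setting

**Images.** A clean image is a random array $X$ indexed by $\{1,\dots,N\}^d$, with values in $[0,1]$. We order pixels lexicographically and define the best nonlinear prediction error

$$\eta_p=\mathbb E\operatorname{Var}(X_p\mid X_q,\ q<p).$$

We call $X$ **$\eta$-unpredictable** if $N^{-d}\sum_p\eta_p\ge\eta$.

For example, any distribution of 8-bit images with entropy at least $h>0$ bits per pixel is $\eta$-unpredictable for some $\eta=\eta(h)>0$. Indeed, rounding the conditional mean misses $X_p$ with probability at most $510^2\eta_p$, and Fano's inequality applies.

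**Operators.** Fix $s\ge1$ and $\bar\sigma>0$. Let $\Theta$ be the set of pairs $\theta=(a,\sigma^2)$, where $0\le\sigma\le\bar\sigma$ and $a$ is a non-negative, unit-sum kernel supported in $\{-s,\dots,s\}^d$. The measurement is

$$Y_{\theta,p}=\sum_j a_jX_{p-j}+\sigma\varepsilon_p,\qquad p\in\{s+1,\dots,N-s\}^d,$$

where $\varepsilon$ is standard Gaussian white noise independent of $X$. The centroid of $a$ is $\bar a=\sum_j ja_j$, and $\Theta_0\subset\Theta$ is the set where $\bar a=0$.

**Patch matching.** Let $P_\theta$ be the law of a patch of side $L$ taken from $Y_\theta$ at a uniformly random position. Let $M(\theta)$ be the vector of its moments of degree at most $L$. The loss used by Ryckeboer et al. is

$$\operatorname{IKL}(P\Vert P')=\int_0^1\frac{1-t}{t^2}\operatorname{KL}\big(P^{(t)}\Vert P'^{(t)}\big)\,dt,$$

where $P^{(t)}$ is the law of $tZ_1+(1-t)Z_0$, for $Z_1\sim P$ and an independent standard Gaussian $Z_0$.

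## 4 Theory

### 4.1 Identifiability and stability for finite images

**Theorem 1 (Distribution-free identification).** *For every $d,s,\bar\sigma$ and $\eta>0$, there exist $L,N_0,C$ with the following property. If $N\ge N_0$ and $X$ is $\eta$-unpredictable, then*

$$\|\theta-\theta'\|\le C\,\|M(\theta)-M(\theta')\|_\infty$$

*for all $\theta=(a,\sigma^2)$ and $\theta'=(b,\tau^2)$ in $\Theta$ with $\|\bar a-\bar b\|_\infty\le1/2$.*

The condition on centroids fixes the translation ambiguity. Appendix C gives the proof. The constants below are also independent of $N$ and of the law of $X$.

**Corollary 1 (Matching, learning and restoration).** *In the setting of Theorem 1, let $\theta,\theta_\star\in\Theta_0$.*

1. *Both $\operatorname{KL}(P_\theta\Vert P_{\theta_\star})$ and $\operatorname{IKL}(P_\theta\Vert P_{\theta_\star})$ are at least $c\|\theta-\theta_\star\|^2$, with $c>0$.*
2. *Given $m$ clean and $n$ degraded independent images, moment matching yields an estimator with $\mathbb E\|\hat\theta-\theta_\star\|^2\le C'(1/m+1/n)$.*
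3. *Let $R_\theta$ be the posterior mean of a pixel under $\theta$, given a measurement window of fixed size. For noise levels bounded away from zero, its excess mean squared error over $R_{\theta_\star}$ on real measurements is at most*
$$C''\|\theta-\theta_\star\|^2\le (C''/c)\operatorname{IKL}(P_\theta\Vert P_{\theta_\star}).$$
4. *Suppose that $X$ has a density and that $\theta,\theta_\star$ share a positive noise level. Restore $Y_{\theta_\star}$ by sampling the posterior under $\theta$. The restoration has the law of $X$ if and only if $\theta=\theta_\star$.*

For space-varying blur, let the kernel at pixel $p$ be $\sum_{i=1}^J\varphi_i(p/N)a^i$, where the $a^i$ are centered kernels as above. The fixed functions $\varphi_i$ on $[0,1]^d$ are non-negative, Lipschitz, linearly independent and sum to one. This includes bilinear interpolation of a grid of kernels.

**Corollary 2 (Space-varying blur).** *Write $\theta=(a^1,\dots,a^J,\sigma^2)$. There exist $N_1$ and $c>0$ such that, if $N\ge N_1$ and $\eta_p\ge\eta$ for every $p$, the KL divergence between the laws of $Y_\theta$ and $Y_{\theta'}$ is at least $c\|\theta-\theta'\|^2$.*

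Both corollaries are proved in Appendix D.

**Interpretation.** In the scalar model of Ryckeboer et al., the ratio of excess restoration risk to matching loss diverges like $1/\rho$. Over all centered kernels of a given support, this ratio is bounded, even when transfer functions vanish. Moreover, for a fixed image size and positive noise level, the order $1/n$ cannot be improved even with paired data. The constants may be very large, so a clean-side prior can still help at practical sample sizes.

### 4.2 General kernels and super-resolution

We now consider stationary fields on $\mathbb Z^d$, not necessarily ergodic. Such a field is *unpredictable* if $\eta_0>0$. Write $\hat a(\omega)=\sum_j a_je^{-ij\cdot\omega}$ on $\mathbb T^d=[-\pi,\pi)^d$. A **delay** is a function $ce^{-iv\cdot\omega}$ with $|c|=1$ and $v\in\mathbb R^d$.

**Theorem 2 (General kernels).** *Let $X$ be bounded, stationary and unpredictable. Let $a,b$ be real summable kernels, and let $\varepsilon,\varepsilon'$ be centered Gaussian fields independent of $X$.*

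*(a) If $a*X+\varepsilon\overset d=b*X+\varepsilon'$, then $\varepsilon\overset d=\varepsilon'$. Up to a null set, $\mathbb T^d$ is a countable union of sets on each of which $\hat b$ equals $\hat a$ times a delay. If $a,b$ are finitely supported, then $b$ is an integer translate of $\pm a$.*

*(b) Let $r\ge2$ be an integer and $\omega_c<2\pi/r$. Suppose that $a,b$ have unit sum, and that $\hat a,\hat b$ vanish for $|\omega|\ge\omega_c$ and are real-analytic for $0<|\omega|<\omega_c$. If*

$$\big((a*X)_{rp}+\varepsilon_p\big)_p\overset d=\big((b*X)_{rp}+\varepsilon'_p\big)_p,$$

*then $\hat b=e^{-iv\cdot\omega}\hat a$ for some $v\in\mathbb R^d$.*

Part (b) permits aliasing: the optical cutoff can be anything below twice the Nyquist frequency of the sensor. Appendix B gives the proof.

### 4.3 Gaussianity is the only obstruction

A *filter* is a bounded Borel function $f$ on $\mathbb T^d$ with $f(-\omega)=\overline{f(\omega)}$. We write $fX$ for the filtered field. A filter $u$ is *all-pass* if $|u|=1$. It is **dispersive** if, in addition, it coincides with no delay on a set of positive measure.

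The Pinsker σ-field $\Pi$ of a stationary field is its largest shift-invariant σ-field of zero entropy. It is trivial, for instance, for every shift-equivariant measurable function of an i.i.d. field.

**Theorem 3 (Gaussian rigidity).**

*(a) An all-pass filter $u$ is dispersive if and only if every stationary square-integrable field satisfying $uX\overset d=X$ is Gaussian conditionally on its Pinsker σ-field.*

*(b) Let $X$ be stationary and square-integrable, with trivial $\Pi$. The law of $a*X$ distinguishes all finitely supported real kernels, up to sign and translation, if and only if $X$ is not Gaussian.*

For finite kernels and a known input law, the classical dichotomy of blind deconvolution thus holds without independence. Appendix E gives the proof.

### 4.4 Necessity of the assumptions

**Unpredictability.** Let $X_p=\frac12+\frac12\cos(\omega\cdot p+\varphi)$, with $\omega$ and $\varphi$ independent and uniform. This field is bounded and has white covariance. Yet, for unit-sum kernels, the law of $a*X$ depends only on $|\hat a|$.

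**Image size.** Let $X$ be uniform on the ball inscribed in $[0,1]^{N^d}$. By rotation invariance, the measurement law depends on $a$ only through its autocorrelation. The prediction error is positive, so $N_0$ must grow as $\eta\to0$ whenever asymmetric centered kernels are allowed.

**Band limitation.** Take i.i.d. pixels, $d=1$ and $r=2$. The kernels $(\delta_0+\delta_1)/2$ and $(\delta_{-1}+\delta_2)/2$ have the same centroid. After subsampling, both produce independent copies of $(X_0+X_1)/2$.

## 5 Concluding Remarks

Boundedness and a positive prediction error suffice for unpaired deblurring of large images to be identifiable and stable. The main limitation is that the constants of Theorem 1 come from a compactness argument and are not explicit. The guarantees also concern the objectives and their global minimizers, rather than the convergence of a particular training algorithm.

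## A Dispersion is incompatible with boundedness

**Notation.** Lebesgue measure on $\mathbb T^d$ is normalized to one. For a stationary square-integrable field $X$, define its spectral measure $\mu$ by $\mathbb E[X_pX_0]=\int e^{ip\cdot\omega}d\mu$. Write $X(f)=(fX)_0$, so that

$$X(\hat a)=(a*X)_0,\qquad \|X(f)\|_2=\|f\|_{L^2(\mu)}.$$

A *finite filter* is the transfer function of a finitely supported real kernel. Finite filters are dense among all filters in $L^2(\mu)$.

We often use that real-analytic functions on a connected open set agree everywhere if they agree on a set of positive measure. In particular, for finitely supported real kernels with $a\ne0$,

$$\hat b=ce^{-iv\cdot\omega}\hat a\ \text{ on a set of positive measure},\ |c|=1\ \Longrightarrow\ b\text{ is a translate of }\pm a. \tag{1}$$

Indeed, the identity extends to $\mathbb R^d$, periodicity forces $v\in\mathbb Z^d$, and $c$ is then real.

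### A.1 Powers of a dispersive filter spread out

**Lemma 1.** *Let $u$ be dispersive, and define $c_k\in\ell^2(\mathbb Z^d)$ by $\hat c_k=u^k$. Then $K^{-1}\sum_{|k|<K}\|c_k\|_4^4\to0$ as $K\to\infty$.*

*Proof.* By Parseval's identity,

$$\|c_k\|_4^4=\iiint\big[u(x+h)\,\overline{u(x)}\,\overline{u(y+h)}\,u(y)\big]^k\,dx\,dy\,dh.$$

By dominated convergence, it suffices to show that the bracket equals one only on a null set. Suppose otherwise. We use a local form of the linearity test of Blum et al. (1993).

Extend $u$ periodically. Fixing a suitable $y$ gives a unimodular function $w$ such that $u(x+h)=u(x)w(h)$ on a set of pairs of positive measure. Let $(x_0,h_0)$ be a density point of this set, and put $f(x)=u(x_0+x)$ and $g(h)=w(h_0+h)$. For a small cube $I$ centered at zero, the identity

$$f(x)g(h)=u(x_0+h_0+x+h)$$

fails on a subset of $(2I)^2$ of measure less than $|I|^2/20$.

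Fix $t\in I$, and apply this identity at $(x+t,h)$ and at $(x,h+t)$. We get $f(x+t)/f(x)=g(h+t)/g(h)$ for more than nine tenths of the pairs in $I^2$. Fixing a suitable $h$, we find a number $\chi(t)$ such that

$$f(x+t)=\chi(t)f(x)\quad\text{for more than nine tenths of }x\in I. \tag{2}$$

For small $t,t'$, the relations (2) at $(x,t)$, $(x+t,t')$ and $(x,t+t')$ hold simultaneously for some $x$. Hence $\chi(t+t')=\chi(t)\chi(t')$. Continuity of translations in $L^1$ gives $\chi(t)\to1$ as $t\to0$. Therefore $\chi(t)=e^{-iv\cdot t}$ near zero, for some $v\in\mathbb R^d$.

By (2) and Fubini's theorem, some $x$ satisfies $f(x+t)=e^{-iv\cdot t}f(x)$ for a set of $t$ of positive measure. This contradicts dispersiveness. ∎

### A.2 Coupling the image with white noise

**Lemma 2.** *Let $X$ be stationary, square-integrable and unpredictable. There exist a standard Gaussian white noise $\xi$, jointly stationary with $X$, and $\hat g\in L^2(\mathbb T^d)$, nonzero almost everywhere, such that for all filters $f,f'$,*

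$$\mathbb E[X(f)\,\xi(f')]=\int f\,\overline{f'}\,\hat g\,d\omega. \tag{3}$$

*In particular, every $\mu$-null set is Lebesgue-null.*

*Proof.* We use the randomized Rosenblatt transform (Rosenblatt, 1952; Rüschendorf, 2009). Let $F_p$ be the conditional distribution function of $X_p$ given its past, chosen equivariantly. Let $V_p$ be i.i.d. uniform variables on $(0,1)$, independent of $X$. With $\Phi$ the standard normal distribution function, set

$$\xi_p=\Phi^{-1}\big((1-V_p)F_p(X_p-)+V_pF_p(X_p)\big).$$

Conditionally on $(X_q,V_q)_{q<p}$, the variable $\xi_p$ is standard normal, and $X_p=F_p^{-1}(\Phi(\xi_p))$. Thus $\xi$ is white noise, and $g_p:=\mathbb E[X_p\xi_0]$ vanishes for $p<0$.

Given the past, $X_0$ is a non-decreasing function of $\xi_0$, and this function is non-constant with positive probability. Hence $g_0>0$. (This is a conditional version of the constant $\kappa_X$ in the clean-side analysis of Ryckeboer et al.)

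Bessel's inequality gives $g\in\ell^2$. Identity (3) is immediate for finite filters, and extends by approximating one filter at a time in $L^2(\mu+d\omega)$.

We show that $\hat g\ne0$ almost everywhere by induction on $d$. For $d=1$, it is a nonzero function of $e^{-i\omega}$ in the Hardy space $H^2$, and such a function vanishes only on a null set. For $d>1$ and almost every $(\omega_2,\dots,\omega_d)$, it is an $H^2$ function of $e^{-i\omega_1}$ whose constant term is nonzero by the induction hypothesis.

Finally, if a symmetric set $E$ is $\mu$-null, then (3) with $f=1_E$ and $f'=\hat g/|\hat g|$ gives $\int_E|\hat g|=0$. This suffices because $\mu$ is symmetric. ∎

### A.3 The main estimate

**Proposition 1.** *Let $X$ be as in Lemma 2, let $f$ be a filter, and let $u$ be all-pass. Suppose that $|X(u^kf)|\le B$ almost surely for all $k\ge0$. Then, up to a null set, $\{f\ne0\}$ is a countable union of sets on each of which $u$ is a delay.*

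*Proof.* Choose a countable union of sets on which $u$ is a delay, of maximal measure. We may take it symmetric. Let $E$ be its complement in $\{f\ne0\}$, and suppose that $E$ has positive measure.

*A correlation that persists.* Put $w=u$ on $E$ and $w=e^{it\sin\omega_1}$ elsewhere. The sets $\{u=e^{it\sin\omega_1}\}$, for $t\in(0,1)$, are disjoint outside a null set. We can therefore choose $t\in(0,1)$ so that $w\ne u$ almost everywhere outside $E$. The filter $w$ is dispersive, by maximality on $E$ and by analyticity elsewhere.

Let $q$ be an all-pass filter with $\bar qf\hat g=|f\hat g|$ almost everywhere. Each field $\xi^k=qw^k\xi$ is standard Gaussian white noise. By (3) and dominated convergence,

$$\frac1K\sum_{k=1}^K\mathbb E[X(u^kf)\,\xi^k_0]=\int\frac1K\sum_{k=1}^K(u\bar w)^k\,|f\hat g|\,d\omega\longrightarrow\kappa:=\int_E|f\hat g|\,d\omega>0. \tag{4}$$

*Isolating the Gaussian tails.* For $T>0$ and a standard normal $Z$, define

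$$\phi(x)=\frac{\operatorname{sign}(x)1_{\{|x|>T\}}}{\mathbb E[|Z|1_{\{|Z|>T\}}]},\qquad \Psi(x)=x-\phi(x).$$

Since $\mathbb E|\phi(Z)|\le1/T$, boundedness gives

$$\big|\mathbb E[X(u^kf)\,\phi(\xi_0^k)]\big|\le B/T. \tag{5}$$

The function $\Psi$ is odd and $\mathbb E[Z\Psi(Z)]=0$, so its Hermite expansion has no terms of degree below three. Mehler's formula therefore gives, for jointly Gaussian standard normals $Z,Z'$,

$$|\mathbb E[\Psi(Z)\Psi(Z')]|\le C_T\,|\mathbb E[ZZ']|^3,\qquad C_T=\mathbb E[\Psi(Z)^2]. \tag{6}$$

*The remainder averages out.* Apply $\Psi$ to each pixel of $\xi^k$, filter the result by $\bar u^k$, and call $R_k$ the value at the origin. An all-pass filter preserves inner products between jointly stationary fields, so

$$\mathbb E[X(u^kf)\,\Psi(\xi_0^k)]=\mathbb E[X(f)R_k]. \tag{7}$$

Let $\hat c_k=w^k$, so that $\mathbb E[\xi_p^k\xi_0^l]=c_{k-l}(p)$. Put $\gamma_p=\mathbb E[\Psi(\xi^k_p)\Psi(\xi^l_0)]$. By (6) and $|c_{k-l}(p)|\le1$,

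$$|\mathbb E[R_kR_l]|=\Big|\int u^{l-k}\hat\gamma\,d\omega\Big|\le\|\gamma\|_2\le C_T\|c_{k-l}\|_6^3\le C_T\|c_{k-l}\|_4^2.$$

Lemma 1 and Cauchy–Schwarz now give $\|K^{-1}\sum_{k=1}^KR_k\|_2\to0$. Combining (4), (5) and (7), we obtain $\kappa\le B/T$. Since $T$ is arbitrary, this contradicts $\kappa>0$. ∎

## B Proof of Theorem 2

**Removing the noise.** Let $\ell$ be a linear function of finitely many measurement pixels. Since the signal is bounded,

$$\log\mathbb E e^{t\ell(Y)}=\tfrac12t^2\operatorname{Var}\ell(\varepsilon)+O(t)\qquad(t\to\infty).$$

In both parts, the two noises therefore have the same covariance. Dividing characteristic functions shows that the noiseless measurements have the same law.

**Part (a).** We have $X(\hat af)\overset d=X(\hat bf)$ for finite filters $f$, and by density for all filters. Comparing second moments gives $|\hat a|=|\hat b|$ $\mu$-almost everywhere. By Lemma 2 and continuity, this holds everywhere.

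Thus $\hat b=u\hat a$ for an all-pass filter $u$. Taking $f=u^k$ gives $X(u^{k+1}\hat a)\overset d=X(u^k\hat a)$. All these variables have the law of the bounded variable $X(\hat a)$, so Proposition 1 applies. On $\{\hat a=0\}$, both transfer functions vanish. The statement for finite kernels follows from (1).

**Part (b).** Let $\beta$ be a real, smooth, even function with $\beta(0)=1$, supported in $|\omega|<\min(\pi/r,\,2\pi/r-\omega_c)$. For a finite filter $f$, set

$$f^\circ(\omega)=\sum_{j\in\{0,\dots,r-1\}^d}(\beta f)(\omega+2\pi j/r).$$

This function is smooth and $2\pi/r$-periodic, so it is the transfer function of a summable kernel supported on $r\mathbb Z^d$. Equality of the subsampled laws gives $X(\hat af^\circ)\overset d=X(\hat bf^\circ)$.

By the support conditions, $\hat af^\circ=\beta\hat af$ and $\hat bf^\circ=\beta\hat bf$. Hence $(\beta\hat a)X\overset d=(\beta\hat b)X$, and both filters have summable kernels. By part (a), $\hat b=ce^{-iv\cdot\omega}\hat a$ on a subset of $\{\beta\hat a\ne0\}$ of positive measure.

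This identity extends to a connected component of the punctured ball, and letting $\omega\to0$ gives $c=1$. When $d=1$, conjugate symmetry covers the other component. ∎

## C Proof of Theorem 1

Suppose that the theorem fails. For each $k$, take $L=C=k$ and $N_0=k^2+2s$. There exist an $\eta$-unpredictable image $X^k$ of side $N_k\ge N_0$ and admissible parameters $\theta_k\ne\theta_k'$ whose moment vectors satisfy

$$\|M_k(\theta_k)-M_k(\theta_k')\|_\infty<\|\theta_k-\theta'_k\|/k. \tag{8}$$

### C.1 A stationary limit

Extend $X^k$ by zero, and let $p_k$ be the first corner of the random patch. It is independent of $X^k$ and uniform on a cube that contains a fraction $1-o(1)$ of the pixels. Along a subsequence, the fields $\tilde X^k=X^k_{p_k+\cdot}$ converge in law in $[0,1]^{\mathbb Z^d}$. The limit $X$ is stationary, because a fixed translation changes the law of $p_k$ by $o(1)$ in total variation.

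Let $\varphi$ be a continuous function of finitely many coordinates $q<0$. Conditioning on $p_k$ and using $\eta_p\le1$ gives

$$\mathbb E\big(\tilde X^k_0-\varphi(\tilde X^k)\big)^2\ge\eta-o(1).$$

Hence $\mathbb E(X_0-\varphi(X))^2\ge\eta$. Such functions are dense in the $L^2$ space of the past, so $X$ is unpredictable.

Passing to a further subsequence, we may assume that

$$\theta_k\to\theta=(a,\sigma^2),\qquad\theta'_k\to\theta',\qquad\frac{\theta'_k-\theta_k}{\|\theta'_k-\theta_k\|}\to(h,\varsigma)\ne0.$$

Here $\sum_jh_j=0$, since all kernels have unit sum.

Fix a monomial $S$ in the pixels of the non-negative orthant. The function

$$m_k(a,\sigma^2)=\mathbb E\,S(a*\tilde X^k+\sigma\varepsilon)$$

is a coordinate of $M_k$ for large $k$. It is a polynomial in $(a,\sigma^2)$ of degree at most $\deg S$, and its coefficients converge to those of the corresponding polynomial $m$ for $X$. By stationarity, every moment of the limiting measurement is of this form.

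### C.2 Distinct limits

Suppose that $\theta\ne\theta'$. By (8), the two limiting measurements have the same moments. They are sub-Gaussian, so they have the same law. Theorem 2(a) shows that the noise levels agree and that the kernels agree up to sign and integer translation. The unit sums and the condition on centroids then force $\theta=\theta'$, a contradiction.

### C.3 Equal limits

Suppose that $\theta=\theta'$. Dividing (8) by $\|\theta_k-\theta_k'\|$ shows that every moment $m$ has zero derivative at $\theta$ in the direction $(h,\varsigma)$. We show that this direction is zero.

**The noise component.** Let $f$ be a finite filter, and put $A=X(\hat af)$, $H=X(\hat hf)$ and $\nu=\int|f|^2d\omega$. The filtered measurement has moment generating function $e^{\sigma^2\nu z^2/2}\,\mathbb E e^{zA}$, which is entire in $(z,a,\sigma^2)$. All its Taylor coefficients in $z$ have zero directional derivative. Therefore

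$$z\,\mathbb E[He^{zA}]+\tfrac12\varsigma\nu z^2\,\mathbb E[e^{zA}]=0\qquad\text{for all }z\in\mathbb C.$$

Divide by $z^2\mathbb E e^{zA}$ and let $z\to+\infty$. Since $H$ is bounded, we get $\varsigma=0$.

It follows that $\mathbb E[He^{zA}]=0$ for all $z$. By $L^2$ approximation, every filter $f$ and every real $\lambda$ satisfy

$$\mathbb E[X(\hat hf)X(\hat af)]=0,\qquad\mathbb E\big[X(\hat hf)\,e^{i\lambda X(\hat af)}\big]=0. \tag{9}$$

**The kernel component.** The first identity gives $\operatorname{Re}(\hat h\,\overline{\hat a})=0$ $\mu$-almost everywhere, and hence everywhere by Lemma 2 and continuity. On $\Omega=\{\hat a\ne0\}$, we can thus write $\hat h=i\psi\hat a$ with $\psi$ real and odd. Set $\psi=0$ outside $\Omega$, and let $f_t=1_\Omega e^{it\psi}$.

Although $\psi$ may be unbounded, $|\psi\hat a|\le|\hat h|$ is bounded. The curve $t\mapsto\hat af_t$ is therefore continuously differentiable in $L^2(\mu)$, with derivative $\hat hf_t$. By (9),

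$$\frac{d}{dt}\mathbb E e^{i\lambda X(\hat af_t)}=i\lambda\,\mathbb E\big[X(\hat hf_t)\,e^{i\lambda X(\hat af_t)}\big]=0.$$

So $X(e^{ik\psi}\hat a)\overset d=X(\hat a)$ for every $k$. By Proposition 1, $e^{i\psi}$ is a delay on a subset of $\Omega$ of positive measure. On a possibly smaller set of positive measure, $\psi=\alpha-v\cdot\omega$ for constants $\alpha$ and $v$. By analyticity,

$$\hat h(\omega)=i(\alpha-v\cdot\omega)\,\hat a(\omega)\qquad\text{on }\mathbb R^d.$$

On $2\pi\mathbb Z^d$, we have $\hat a=1$ and $\hat h=0$. Hence $\alpha=0$, $v=0$ and $h=0$. This contradicts $(h,\varsigma)\ne0$. ∎

## D Proofs of the corollaries

**Corollary 1, losses.** For a monomial $S$, Cauchy–Schwarz and the bound of the squared Hellinger distance by KL give

$$\Big|\int S\,d(P-P')\Big|^2\le2\operatorname{KL}(P\Vert P')\int S^2\,d(P+P'). \tag{10}$$

The last integral is uniformly bounded for our patch laws and $\deg S\le L$, so Theorem 1 proves the claim for KL.

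For $t\in[1/2,1]$, rescaling $P^{(t)}$ by $1/t$ amounts to adding white noise of variance at most one to $P$. This acts on moments of degree at most $L$ by a triangular linear map with uniformly bounded inverse. Applying (10) and integrating over these $t$ proves the claim for IKL.

**Corollary 1, sample complexity.** Let $\hat M(\theta)$ be $M(\theta)$ computed with the empirical law of the clean images. Let $\hat M_Y$ be the empirical patch moments of the degraded images. Choose $\hat\theta\in\Theta_0$ minimizing $\|\hat M(\theta)-\hat M_Y\|_\infty$. Theorem 1 gives

$$\|\hat\theta-\theta_\star\|\le2C\Big(\sup_{\theta\in\Theta_0}\|\hat M(\theta)-M(\theta)\|_\infty+\|\hat M_Y-M(\theta_\star)\|_\infty\Big).$$

The coefficients of the polynomial $\hat M$ are averages of $m$ independent bounded variables. The coordinates of $\hat M_Y$ are averages of $n$ independent variables of bounded variance. Both are unbiased, which proves the bound.

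With $n$ pairs and a known $\sigma>0$, the KL divergence between kernels $a$ and $b$ is at most $nN^d\|a-b\|_1^2/(2\sigma^2)$. Le Cam's two-point bound gives the lower bound of order $1/n$ stated in Section 4.1.

**Corollary 1, restoration.** We follow the differentiation argument of Ryckeboer et al. The gradient $\nabla_\theta R_\theta(y)$ is the posterior covariance between the pixel and the gradient of the Gaussian log-likelihood of the window. It is $O(1+\|y\|^2)$, because pixels are bounded and $\sigma$ is bounded below. By orthogonality, the excess risk equals $\mathbb E(R_\theta(Y_{\theta_\star})-R_{\theta_\star}(Y_{\theta_\star}))^2$. Integrating the gradient along the segment from $\theta_\star$ to $\theta$ gives the bound.

**Corollary 1, clean-side matching.** Let $p_\theta$ be the density of the whole measurement, $\varphi_\sigma$ the noise density, and $A_\theta$ the convolution matrix. Boundedness of $X$ gives $\varrho:=p_{\theta_\star}/p_\theta\le e^{O(1+\|y\|)}$. By Bayes' formula, the law of the restoration has density $x\mapsto(\varrho*\varphi_\sigma)(A_\theta x)$ with respect to the law of $X$. This density is one if $\theta=\theta_\star$.

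Conversely, suppose that it is one almost surely. The matrix $A_\theta$ is onto, since its adjoint is multiplication by a nonzero Laurent polynomial. So $A_\theta X$ has a density, and the analytic function $\varrho*\varphi_\sigma$ equals one everywhere. The Laplace transform of $(\varrho-1)\varphi_\sigma$ then vanishes, so $\varrho=1$. Theorem 1 gives $\theta=\theta_\star$. ∎

**Corollary 2.** Let $\delta=\|\theta-\theta'\|$, and write $\theta(x)=(\sum_i\varphi_i(x)a^i,\sigma^2)\in\Theta_0$. By linear independence and equivalence of norms, some $x\in[0,1]^d$ satisfies $\|\theta(x)-\theta'(x)\|\ge c_1\delta$.

Take a sub-image of side $N_0$ within distance $O(N_0)$ of $Nx$. It is $\eta$-unpredictable, since conditioning on fewer pixels cannot decrease prediction errors. By Theorem 1, its patch moments under the constant parameters $\theta(x)$ and $\theta'(x)$ differ by at least $c_1\delta/C$.

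On this sub-image, the actual kernels differ from these constant ones by $O(1/N)$. The difference of the two kernel fields differs from its value at $x$ by $O(\delta/N)$. The patch moments are polynomials in boundedly many kernel entries and $\sigma^2$, with bounded first and second derivatives. Returning to the actual kernels therefore changes the moment difference by $O(\delta/N)$. For large $N$, it remains at least $c_1\delta/(2C)$. Inequality (10) and data processing conclude the proof. ∎

## E Proof of Theorem 3

We work on the canonical space of $X$, with shifts $T^p$. A filter $f$ acts on any $Z\in L^2$ through the stationary field $(Z\circ T^p)_p$, and we write $fZ$ for the resulting value at the origin. This action commutes with $\mathbb E[\cdot\mid\Pi]$ and is isometric when $f$ is all-pass.

We use the existence of perfect partitions, which extends the Rokhlin–Sinai theorem.

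**Theorem (Kamiński, 1981).** *Every measure-preserving $\mathbb Z^d$-action on a Lebesgue probability space admits σ-fields $\mathcal F_p=T^{-p}\mathcal F_0$ that increase lexicographically, generate the whole σ-field, and have intersection $\Pi$. They are continuous at gaps: if $\mathbb Z^d$ is partitioned into nonempty sets $A<B$, where $A$ has no maximum and $B$ has no minimum, then $\bigvee_{p\in A}\mathcal F_p=\bigcap_{p\in B}\mathcal F_p$.*

Let $p^-$ be the predecessor of $p$, and put $H_p=L^2(\mathcal F_p)\ominus L^2(\mathcal F_{p^-})$. Martingale convergence in each coordinate in turn gives

$$L^2=L^2(\Pi)\oplus\bigoplus_{p\in\mathbb Z^d}H_p. \tag{11}$$

### E.1 A conditional central limit theorem

For real $Z\in L^2$, define

$$\Delta(Z)=\mathbb E\Big|\mathbb E[e^{iZ}\mid\Pi]-e^{-\mathbb E[Z^2\mid\Pi]/2}\Big|.$$

The functions $e^{ix}$ and $e^{-x^2/2}$ are 1-Lipschitz, so $|\Delta(Z)-\Delta(Z')|\le2\|Z-Z'\|_2$.

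**Lemma 3.** *Let $u_k=\hat c_k$ be all-pass filters with $\|c_k\|_4\to0$. If $\mathbb E[Z\mid\Pi]=0$, then $\Delta(u_kZ)\to0$.*

*Proof.* We use martingale approximation, following Gordin (1969). By (11) and the Lipschitz bound, we may assume that $Z=\sum_i\zeta^i\circ T^{p_i}$ is a finite sum with bounded $\zeta^i\in H_0$. Then

$$u_kZ=\sum_pD_p,\qquad D_p=\sum_ic_k(p_i-p)\,\zeta^i\circ T^p\in H_p.$$

Since $\|c_k\|_2=1$, we have $\sum_p\|D_p\|_\infty^2=O(1)$ and $\sum_p\|D_p\|_\infty^3=O(\|c_k\|_4^2)$.

Put $v_p=\mathbb E[D_p^2\mid\mathcal F_{p^-}]$ and $V_k=\sum_pv_p$, which is uniformly bounded. Taylor expansion gives

$$\mathbb E[e^{iD_p+v_p/2}\mid\mathcal F_{p^-}]=1+O(\|D_p\|_\infty^3).$$

Telescope the product of these exponentials over a finite set of indices, in increasing order. The partial products are uniformly bounded. Letting the set increase to $\mathbb Z^d$, we obtain

$$\mathbb E[e^{iu_kZ+V_k/2}\mid\Pi]=1+O(\|c_k\|_4^2). \tag{12}$$

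Next, $V_k$ is a fixed finite sum of terms $\sum_pw_k(p)\,y\circ T^p$, with

$$y=\mathbb E[\zeta^i\zeta^j\mid\mathcal F_{0^-}],\qquad w_k(p)=c_k(p_i-p)\,c_k(p_j-p).$$

The weights satisfy $\|w_k\|_1\le1$ and $\|w_k\|_2\le\|c_k\|_4^2\to0$. For $y'\in H_q$, orthogonality gives $\sum_pw_k(p)\,y'\circ T^p\to0$ in $L^2$. By (11) and the $\ell^1$ bound, this extends to all $y'\perp L^2(\Pi)$. Hence $V_k-\mathbb E[V_k\mid\Pi]\to0$ in $L^2$.

Finally, $\mathbb E[V_k\mid\Pi]=\mathbb E[(u_kZ)^2\mid\Pi]$. Replacing $V_k$ by this quantity in (12) proves the lemma. ∎

### E.2 Part (a)

**Dispersive filters force conditional Gaussianity.** Suppose that $u$ is dispersive and $uX\overset d=X$. The map $U:X\mapsto uX$ preserves the measure and commutes with the shifts. By linearity and density, $X(f)\circ U=X(uf)$ for all filters $f$. Taking $f=\bar u$ shows that $U$ is invertible modulo null sets. Thus $U$ is an automorphism of the system and preserves $\Pi$.

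For a finite filter $f$, put $Z=X(f)-\mathbb E[X(f)\mid\Pi]$. Both filtering and composition with $U$ commute with conditioning on $\Pi$, so $u^kZ=Z\circ U^k$. Consequently, $\Delta(u^kZ)=\Delta(Z)$ for all $k$.

Lemma 1 provides a sequence of powers of $u$ to which Lemma 3 applies. Hence $\Delta(Z)=0$. Applying this to all finite filters with rational coefficients shows that the conditional characteristic functions of $X$ given $\Pi$ are Gaussian.

**Other filters do not.** Suppose that $u=ce^{-iv\cdot\omega}$ on a set $E$ of positive measure. Shrink $E$ so that it is disjoint from $-E$. The function $\psi(x)=\int_Ee^{ix\cdot\omega}d\omega$ is nonzero and belongs to $L^2(\mathbb R^d)\cap L^\infty(\mathbb R^d)$.

Let $\mathcal N$ be a compensated Poisson process of points $(t,z)\in\mathbb R^d\times\{|z|=1\}$, with intensity Lebesgue measure times normalized Haar measure. Define

$$X_p=\int\operatorname{Re}\big(z\,\psi(p-t)\big)\,d\mathcal N(t,z).$$

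Filtering by $u$ replaces $(t,z)$ by $(t+v,cz)$ in the integrand. This preserves the intensity, so $uX\overset d=X$. The field is an equivariant function of the i.i.d. restrictions of $\mathcal N$ to unit cubes, so $\Pi$ is trivial. It is not Gaussian, because $X_0$ has fourth cumulant $\frac38\int|\psi|^4>0$.

### E.3 Part (b)

If $X$ is Gaussian, every kernel gives the same law as its mirror image.

Suppose that $X$ is not Gaussian and that $a*X\overset d=b*X$ with $a\ne0$. Subtracting means, we may assume that $X$ is centered. By (11), its spectral measure is absolutely continuous, and it is nonzero. Comparing second moments gives $|\hat a|^2=|\hat b|^2$ on a set of positive measure, and hence everywhere.

Write $\hat b=u\hat a$ with $u$ all-pass. Since $\hat a\ne0$ $\mu$-almost everywhere, the filters $\hat af$ are dense among all filters in $L^2(\mu)$. Therefore $uX\overset d=X$. By part (a), $u$ is not dispersive, and (1) shows that $b$ is a translate of $\pm a$. ∎
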